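# What the Adversarial Causal Score Measures: A Square-Root Law for Independent Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Nabati and Wolf (2020) test whether $X$ causes $Y$ by reconstructing $Y$ from $X$ and a residual $R(Y)$, which is trained against a discriminator to be independent of $X$. We ask which number this procedure estimates. For $n$ i.i.d. pairs with a positive density, mild integrability and networks of unlimited capacity, we show that the score converges to an explicit increasing function of a single-pair quantity. In post-nonlinear models with Gaussian noise, this quantity is the plain regression error.

The reason is a square-root law. A residual that carries $o(\sqrt n)$ nats about $X$ is asymptotically no more useful than an exactly independent one. The error can be made to vanish if and only if the allowed information grows faster than $\sqrt n$. For Gaussian pairs, we determine the whole curve at the critical scale. For general pairs, we determine its rate of decay, with the exact constant.

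## 1. Introduction

Most methods for telling cause from effect estimate the noise from both variables, for example as $Y-f(X)$. The multivariate method of Galanti et al. (2020) estimates it from the effect alone. It learns a residual $R(Y)$ and a reconstruction $G(F(X),R(Y))$, while a discriminator penalizes dependence between $R(Y)$ and $X$. The direction with the smaller reconstruction error is declared causal.

Their uniqueness theorem treats the case where $Y$ is an invertible function of the cause and the noise, so that $Y$ determines $X$. When the noise obscures the cause, as additive noise does, two known facts point in opposite directions. Exact independence often forces the residual to be useless. On the other hand, distributed source coding provides residuals that allow almost perfect reconstruction, in either direction, with a vanishing amount of information per coordinate about the other variable. The adversarial loss lies between these two notions of independence.

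In this work, we locate the boundary between the two behaviors at $\sqrt n$ nats. Below it, a residual can improve on exact independence only on samples that the discriminator recognizes with near certainty. This allows us to compute the limit of the adversarial score.

The limit has direct consequences for causal inference. On standardized linear models with Gaussian noise and a non-Gaussian cause, the idealized method selects the wrong direction. On Gaussian copulas, it compares the complexities of the two quantile functions, which is the kind of decision that Galanti et al. criticized in the univariate case.

### 1.1. Problem Setup

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be dependent, with a joint density and finite second moments. Put $k:=p_{X,Y}/(p_Xp_Y)$. We call the pair *regular* if
$$\mathbb E_{\mathbb P_{X,Y}}[\log^2k]<\infty\quad\text{and}\quad \mathbb E_{\mathbb P_X\times\mathbb P_Y}|\log k|<\infty .$$
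In particular, $k>0$ almost everywhere under $\mathbb P_X\times\mathbb P_Y$. Pairs are regular unless stated otherwise. The observed vectors $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ consist of $n$ independent copies of the pair.

A *residual* is a random variable $R$, with values in a standard Borel space, that is conditionally independent of $\mathbf X$ given $\mathbf Y$. In other words, it is a possibly randomized function of $\mathbf Y$. With the best $F$ and $G$, its error per pair is
$$\operatorname{err}(R):=\tfrac1n\,\mathbb E\big\|\mathbf Y-\mathbb E[\mathbf Y\mid \mathbf X,R]\big\|^2 .$$

Let $\mathbb Q:=\mathbb P_{\mathbf X}\times\mathbb P_R$ and $\Lambda_R:=d\mathbb P_{\mathbf X,R}/d\mathbb Q$. The *information density* is $\iota_R:=\log\Lambda_R(\mathbf X,R)$, so that $I(\mathbf X;R)=\mathbb E\,\iota_R$. We write $\operatorname{TV}(R)\in[0,1]$ for the total variation distance between $\mathbb P_{\mathbf X,R}$ and $\mathbb Q$.

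The optimal discriminator is $D=\Lambda_R/(1+\Lambda_R)$ (Goodfellow et al., 2014). The independence loss of Galanti et al. is $-\mathbb E_{\mathbb P}\log D-\mathbb E_{\mathbb Q}\log D$. At this discriminator, it equals
$$\mathcal L_{\rm indep}(R)=\mathbb E_{\mathbb Q}\Psi(\Lambda_R),\qquad \Psi(t):=(1+t)\log(1+1/t).$$
The function $\Psi$ is positive, strictly decreasing and strictly convex, and $\Psi(0+)=\infty$. We study the objective
$$\operatorname{err}(R)+\lambda\,\mathcal L_{\rm indep}(R),\tag{1}$$
where $\lambda>0$ is fixed. This corresponds to a weight of $n\lambda$ against the unnormalized error. The *score* of $X\to Y$ is the value of $\operatorname{err}(R)$ at an approximate minimizer. Our results concern this population problem, and make no claim about finite samples or the dynamics of training.

Throughout, $N$ is a standard normal variable, $\Phi$ is its distribution function, and $\omega(z):=\mathbb E(N+z)_+$. The function $\omega$ increases from $0$ to $\infty$.

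### 1.2. Related Work

The independence loss goes back to Brakel and Bengio (2017). Comparing regression errors is the principle of RECI (Blöbaum et al., 2018). LiNGAM (Shimizu et al., 2006) and the post-nonlinear method (Zhang and Hyvärinen, 2009) compute the noise from both variables, and our results do not apply to them.

Exactly independent functions of $Y$ are studied under the name of perfect privacy (Calmon et al., 2015; Rassouli and Gündüz, 2021). Their triviality in location families is the classical property of bounded completeness (see Mattner, 1993), and our Lem. 2 is an instance of it. At the other extreme, the binning of Slepian and Wolf (1973) and of Wyner and Ziv (1976) achieves a small error with information $o(n)$. Tandon et al. (2013) study the privacy of side information at order $n$.

The closest results at order $\sqrt n$ constrain the length of the message. Hayashi and Tan (2017) and Berta et al. (2026) determine how far a hash of a given length must be from a uniform, independent key. Gaussian profiles of the type of $\omega$ are familiar from that problem. Zhou (2026) and Cao (2026) determine second-order message lengths for lossy coding with side information. Here, the residual has arbitrary length and distribution, and the decoder does not have to recover any codeword, so there is no cardinality bound to start from. To our knowledge, the converses in Thms. 1 and 3 and the limit in Thm. 2 are new.

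Several of our tools are borrowed. Conditioning on all coordinates but one is standard in the analysis of codes (Méasson et al., 2009) and in the method of Stein (1972). Polyanskiy and Verdú (2014) use the one-coordinate increments of a log output density to bound its fluctuations from above, and we use them to force fluctuations. Our second construction combines Poisson codebooks (Li and Anantharam, 2021) with a source-dependent binning rate (He et al., 2009). Randomization is removed in the manner of Dvoretzky et al. (1951).

## 2. The Single-Pair Case

We denote residuals for $n=1$ by $U$, and define
$$\Delta=\Delta_{X\to Y}:=\inf\{\operatorname{err}(U):U\text{ is independent of }X\}.$$
Let $\mathcal H$ be the space of $\varphi\in L^2(\mathbb P_{X,Y})$ with $\mathbb E[\varphi\mid Y]=0$. One of its elements is
$$\varphi_*:=\log k-\mathbb E[\log k\mid Y],\qquad V:=\mathbb E\varphi_*^2 .$$
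The number $V$ is the conditional information variance of the channel from $Y$ to $X$ (Polyanskiy et al., 2010). It is positive. Otherwise, the positive function $k$ would depend on $y$ alone, and would therefore equal $1$.

The following lemma shows that the correlations $\mathbb E[\varphi\,\iota_U]$ detect both dependence and accurate reconstruction. All proofs are given in the appendix.

**Lemma 1.**

*(a) If $\mathbb E[\varphi\,\iota_U]\le0$ for all $\varphi\in\mathcal H$, then $U$ is independent of $X$.*

*(b) For every $\eta\in(0,1)$, there is $\epsilon>0$ such that $\operatorname{err}(U)\le\epsilon$ implies $\mathbb E[\varphi_*\iota_U]\ge(1-\eta)V$. In particular, $\Delta>0$.*

In common causal models, an independent residual is of no use in either direction.

**Lemma 2.** *Let $Y=g(f(X)+E)$, where $f$ and $g$ are measurable and injective, and $f(X)$ has an almost everywhere positive density. Let $E$ be independent of $X$, with a density whose Fourier transform has no zeros. Then*
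$$\Delta_{X\to Y}=\mathbb E\|Y-\mathbb E[Y|X]\|^2,\qquad \Delta_{Y\to X}=\mathbb E\|X-\mathbb E[X|Y]\|^2 .$$

For Gaussian pairs, the relation in Lem. 1(b) is exact and linear.

**Lemma 3.** *Let $(X,Y)$ be standard bivariate normal, with correlation $0<|\rho|<1$. Then $\Delta=1-\rho^2$, $V=\rho^2-\rho^4/2$, and every residual satisfies*
$$\mathbb E[\varphi_*\iota_U]=V\,\big(1-\operatorname{err}(U)/\Delta\big).$$

## 3. The Multivariate Case

We now allow residuals that process all $n$ coordinates jointly.

### 3.1. The Limit of the Adversarial Score

**Theorem 1 (Reconstruction implies detection).** *Let $a_n\to\infty$ and $a_n=o(\sqrt n)$. Every sequence of residuals satisfies*
$$\operatorname{err}(R_n)\ \ge\ \Delta\cdot\mathbb P[\iota_{R_n}\le a_n]-o(1).\tag{2}$$
*Moreover, for every $\delta\in[0,1]$,*
$$\lim_{n\to\infty}\ \inf\{\operatorname{err}(R):\operatorname{TV}(R)\le\delta\}=(1-\delta)\Delta .$$

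The test $\log\Lambda_R>a_n$ accepts a shuffled sample with probability at most $e^{-a_n}$. Thus, to lower the error by a given fraction of $\Delta$, the residual must expose that fraction of the real samples to this test.

For $d>0$, let $s(d)$ be the unique minimizer of $ds+\lambda\Psi(s)$ over $s\in(0,1]$, and put $S_\lambda(d):=d\,s(d)$.

**Theorem 2 (Limit of the score).** *Suppose that $R_n$ minimizes Eq. 1 up to $o(1)$, either among all residuals or among deterministic functions of $\mathbf Y$. Then*
$$\operatorname{err}(R_n)\to S_\lambda(\Delta_{X\to Y}).$$
*The function $S_\lambda$ is strictly increasing. Hence, if $\Delta_{X\to Y}<\Delta_{Y\to X}$, then for every $\lambda>0$, the method returns $X\to Y$ for all large $n$.*

Explicitly, $S_\lambda(d)=d$ for $d\le\lambda(1-\log2)$. For larger $d$,
$$S_\lambda(d)=\lambda\big(1-s\log(1+1/s)\big),\quad\text{where}\quad 1/s-\log(1+1/s)=d/\lambda .\tag{3}$$
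In the models of Lem. 2, the method therefore makes the same decision as a comparison of the two regression errors, whenever these differ.

### 3.2. A Square-Root Law

To see where Eq. 2 stops being true, we measure dependence by mutual information:
$$L_n(\ell):=\inf\{\operatorname{err}(R):I(\mathbf X;R)\le\ell\}.$$
For $c>0$, let $z_c$ be the solution of $\sqrt V\,\omega(z_c)=c$.

**Theorem 3 (Square-root law).**

*(a) $L_n(\ell_n)\to\Delta$ if and only if $\ell_n/\sqrt n\to0$. In addition, $L_n(\ell_n)\to0$ if and only if $\ell_n/\sqrt n\to\infty$.*

*(b) We have $\limsup_nL_n(c\sqrt n)\le\Delta\,\Phi(-z_c)$. As $c\to\infty$, both $\liminf_nL_n(c\sqrt n)$ and $\limsup_nL_n(c\sqrt n)$ are of the form*
$$\exp\big(-(1+o(1))\,c^2/(2V)\big).$$

*(c) For the Gaussian pair of Lem. 3 and every $c>0$,*
$$\lim_{n\to\infty}L_n(c\sqrt n)=(1-\rho^2)\,\Phi(-z_c).$$

The residual that attains (c) hides $\mathbf Y$ in a list of decoys. With probability close to $\Phi(z_c)$, the decoder finds $\mathbf Y$ in the list, and otherwise it falls back on regression. The theorem shows that no scheme based on partial reconstruction does better.

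### 3.3. Analysis

All three converses come from one identity. Removing a coordinate $X_i$ changes $\iota_R$ by the information density of the single-pair residual $(\mathbf X_{-i},R)$. If $R$ is useful, these changes correlate with some $\varphi\in\mathcal H$. Summing over $i$ shows that $\iota_R$ must follow the Gaussian fluctuations of $\sum_i\varphi(X_i,Y_i)$, and must therefore spread over a window of order $\sqrt n$. An information density has an exponentially small lower tail, so this window lies on the positive axis. Lem. 5 in the appendix makes this precise.

The product structure is not essential to the phenomenon. Thm. 4 in Appendix A.3 is a non-asymptotic version of Eq. 2 for $Y=f(X)+E$ with Gaussian noise, where $f$ may mix all coordinates.

## 4. Examples

**Linear models.** Let $X$ be non-Gaussian, with mean zero, unit variance, a positive density and a finite fourth moment. Let $Y=\rho X+E$, where $0<|\rho|<1$ and $E\sim\mathcal N(0,1-\rho^2)$ is independent of $X$. The direction is identifiable among linear models.

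The density $p_Y$ is bounded, and $\log p_Y(y)\ge-C(1+y^2)$ by Jensen's inequality. Hence $|\log k|\le C'(1+x^2+y^2)$, and the pair is regular. By Lem. 2, $\Delta_{X\to Y}=1-\rho^2$. This is also the error of the best linear predictor of $X$ from $Y$. However,
$$\rho\,\mathbb E[X|Y]=Y+(1-\rho^2)(\log p_Y)'(Y)$$
is not affine, because $Y$ is not Gaussian. Therefore $\Delta_{Y\to X}<1-\rho^2$. By Thm. 2, the method returns $Y\to X$ for large $n$, for every such cause and every $\lambda$.

**Gaussian copulas.** Let $X=\alpha(X')$ and $Y=\beta(Y')$ have unit variance, where $(X',Y')$ is the pair of Lem. 3 and $\alpha,\beta$ are increasing diffeomorphisms. Then $\beta$ is the quantile function of $Y$ composed with $\Phi$. Let $b_j$ be its coefficients in the orthonormal Hermite basis. Lem. 2 and Mehler's formula give
$$\Delta_{X\to Y}=C_\rho(Y):=\sum_{j\ge1}b_j^2(1-\rho^{2j}),$$
and likewise $\Delta_{Y\to X}=C_\rho(X)$. The method names as the cause the variable whose quantile function has the larger complexity $C_\rho$. The interaction enters only through the symmetric parameter $\rho$.

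## 5. Summary

We computed the high-dimensional limit of the adversarial causal score, and showed that it reduces to a comparison of regression errors in a standard class of causal models. The limit follows from a threshold at $\sqrt n$ nats, below which approximate independence is as restrictive as exact independence. We have not determined the full critical curve for non-Gaussian pairs, or the score when the reconstructed vector is a general nonlinear mixture of the coordinates.

## References

- Berta, M., Cheng, H.-C., Tomamichel, M. Second-order expansion of privacy amplification under f-divergence criteria. arXiv:2609.11794, 2026.
- Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., Schölkopf, B. Cause-effect inference by comparing regression errors. *AISTATS*, 2018.
- Brakel, P., Bengio, Y. Learning independent features with adversarial nets for non-linear ICA. arXiv:1710.05050, 2017.
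- Calmon, F. P., Makhdoumi, A., Médard, M. Fundamental limits of perfect privacy. *ISIT*, 2015.
- Cao, D. Second-order image characterization with distortion and secrecy. arXiv:2610.09472, 2026.
- Dvoretzky, A., Wald, A., Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
- Galanti, T., Nabati, O., Wolf, L. A critical view of the structural causal model. arXiv:2002.10007, 2020.
- Goodfellow, I., et al. Generative adversarial nets. *NIPS*, 2014.
- Hayashi, M., Tan, V. Y. F. Equivocations, exponents and second-order coding rates under various Rényi information measures. *IEEE Trans. Inf. Theory*, 2017.
- He, D.-K., Lastras-Montaño, L., Yang, E.-H., Jagmohan, A., Chen, J. On the redundancy of Slepian–Wolf coding. *IEEE Trans. Inf. Theory*, 2009.
- Kechris, A. *Classical Descriptive Set Theory*. Springer, 1995.
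- Last, G., Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Li, C. T., Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- Mattner, L. Some incomplete but boundedly complete location families. *Ann. Statist.*, 1993.
- Méasson, C., Montanari, A., Richardson, T., Urbanke, R. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory*, 2009.
- Polyanskiy, Y., Poor, H. V., Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
- Polyanskiy, Y., Verdú, S. Empirical distribution of good channel codes with non-vanishing error probability. *IEEE Trans. Inf. Theory*, 2014.
- Rassouli, B., Gündüz, D. On perfect privacy. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- Shimizu, S., Hoyer, P., Hyvärinen, A., Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
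- Slepian, D., Wolf, J. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
- Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.
- Tandon, R., Sankar, L., Poor, H. V. Discriminatory lossy source coding: side information privacy. *IEEE Trans. Inf. Theory*, 2013.
- Wyner, A., Ziv, J. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- Zhang, K., Hyvärinen, A. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Zhou, L. Exact second-order asymptotics for the discrete Wyner–Ziv problem. arXiv:2610.11998, 2026.

## A. Analysis

### A.1. Terminology and Notations

After a change on null sets, we have $0<k<\infty$ everywhere and $\int k(x,y)\,\mathbb P_X(dx)=1$ for every $y$. Let $k_n(\mathbf x,\mathbf y):=\prod_ik(x_i,y_i)$. If $\mu_r$ is the law of $\mathbf Y$ given $R=r$, then
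$$\Lambda_R(\mathbf x,r)=\int k_n(\mathbf x,\mathbf y)\,\mu_r(d\mathbf y),\qquad \mathbb P[d\mathbf y\mid\mathbf x,r]=\frac{k_n(\mathbf x,\mathbf y)\,\mu_r(d\mathbf y)}{\Lambda_R(\mathbf x,r)} .\tag{4}$$
Since $\Lambda_R$ is a likelihood ratio,
$$\mathbb Q[\Lambda_R>e^t]\le e^{-t},\qquad\mathbb P[\iota_R\le-t]\le e^{-t},\qquad \mathbb E(\iota_R)_+\le I(\mathbf X;R)+1 .\tag{5}$$
The function $t(\log t)_+^2$ is convex. By Jensen's inequality in Eq. 4, together with Eq. 5, every single-pair residual satisfies
$$\mathbb E\,\iota_U^2\le 2+\mathbb E\log^2k .\tag{6}$$

We write $\hat Y_U:=\mathbb E[Y|X,U]$, and use $\Rightarrow$ for convergence in law. The distribution function of a variable $T$ is $F_T$. We put $\mathcal I(v):=\Phi'(\Phi^{-1}(v))$, with $\mathcal I(0)=\mathcal I(1)=0$.

Besides textbook facts on weak convergence, we use three results.

- A Borel map from a Polish space to a separable metric space is continuous for some finer Polish topology with the same Borel sets (Kechris, 1995, Thm. 13.11).
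- A Poisson process $\Pi$ with finite intensity $\nu$ satisfies Mecke's formula, $\mathbb E\sum_{y\in\Pi}h(y,\Pi)=\int\mathbb E\,h(y,\Pi+\delta_y)\,\nu(dy)$, for measurable $h\ge0$ (Last and Penrose, 2017, Thm. 4.1).
- If the Fourier transform of $p\in L^1(\mathbb R^d)$ has no zeros, then the translates of $p$ span a dense subspace of $L^1$ (Wiener's Tauberian theorem).

### A.2. Proofs for the Results

We first show that single-pair residuals have limit points.

**Lemma 4 (Compactness).** *Let $U_n$ be single-pair residuals, and let $T_n\in[-\infty,\infty]$ be a function of $U_n$. Along a subsequence, there are a residual $U$ and a function $T$ of $U$ such that*
$$(X,Y,T_n,\iota_{U_n},\hat Y_{U_n})\Rightarrow(X,Y,T,\iota_U,\hat Y_U).$$
*In addition, $\operatorname{err}(U_n)\to\operatorname{err}(U)$, and $\mathbb E[\theta(T_n)\varphi\,\iota_{U_n}]\to\mathbb E[\theta(T)\varphi\,\iota_U]$ for all $\varphi\in L^2(\mathbb P_{X,Y})$ and all continuous $\theta:[-\infty,\infty]\to\mathbb R$.*

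*Proof.* Give $\mathbb R^{d_y}$ a finer Polish topology, with the same Borel sets, in which $y\mapsto k(\cdot,y)\in L^1(\mathbb P_X)$ is continuous. Let $\mu_n$ be the law of $Y$ given $U_n$. These random measures all have mean $\mathbb P_Y$, so their laws are tight. By passing to a subsequence and using Skorokhod's representation, we may assume that $(T_n,\mu_n)\to(T,\mu)$ almost surely. The mean of $\mu$ is again $\mathbb P_Y$.

Set $U:=(T,\mu)$, draw $Y$ from $\mu$, and then draw $X$ from $k(x,Y)\,\mathbb P_X(dx)$. This defines a residual.

For a function $h(x,y)$, let $K_h(\mu):=\int h(\cdot,y)k(\cdot,y)\,\mu(dy)$. If $h$ is bounded and continuous, the integrand is a bounded continuous map into $L^1(\mathbb P_X)$. Therefore,
$$\mathbb E\|K_h(\mu_n)-K_h(\mu)\|_{L^1(\mathbb P_X)}\to0 .$$
The same holds for $h(x,y)=y$. Indeed, projecting $y$ onto the ball of radius $M$ costs at most $\mathbb E[\|Y\|;\|Y\|>M]$, uniformly in $n$.

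By Eq. 4, for bounded continuous $h$ and $\chi$,
$$\mathbb E\big[h(X,Y)\chi(T_n,\iota_{U_n},\hat Y_{U_n})\big]=\mathbb E\int K_h(\mu_n)\,\chi\Big(T_n,\log K_1(\mu_n),\frac{K_y(\mu_n)}{K_1(\mu_n)}\Big)d\mathbb P_X .$$
The first factor converges in $L^1$. The second is bounded, and it converges in measure because $K_1(\mu)>0$. This proves the convergence in law.

The variables $\|\hat Y_{U_n}\|^2$ are bounded by conditional expectations of $\|Y\|^2$, so they are uniformly integrable. Hence the errors converge. The last claim follows from Eq. 6 when $\varphi$ is bounded and continuous. It extends to $L^2$ by density and the Cauchy–Schwarz inequality. ∎

*Proof of Lem. 1.* (a) The functions
$$\varphi_M:=\mathbb E[\min(1/k,M)\mid Y]-\min(1/k,M)$$
belong to $\mathcal H$. Since $\mathbb E[1/k\mid Y]=1$, they converge to $1-1/k$ and satisfy $|\varphi_M|\le1+1/k$.

Weighting by $1/k$ makes $X$ independent of $(Y,U)$. Therefore, by Jensen's inequality in Eq. 4,
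$$\mathbb E[|\iota_U|/k]=\mathbb E_{\mathbb Q}|\log\Lambda_U|\le1+\mathbb E_{\mathbb P_X\times\mathbb P_Y}|\log k|<\infty .$$
Dominated convergence gives
$$0\ge\lim_{M\to\infty}\mathbb E[\varphi_M\iota_U]=\mathbb E_{\mathbb Q}[(\Lambda_U-1)\log\Lambda_U].$$
The integrand is positive unless $\Lambda_U=1$, which proves independence.

(b) Suppose that the claim fails for some $\eta$. Lem. 4 then provides a residual with $\operatorname{err}(U)=0$ and $\mathbb E[\varphi_*\iota_U]\le(1-\eta)V$. The law of $Y$ given $(X,U)$ is a point mass. By Eq. 4 and the positivity of $k$, so is the law of $Y$ given $U$. Hence $\iota_U=\log k(X,Y)$ and $\mathbb E[\varphi_*\iota_U]=V$, a contradiction.

Finally, an independent residual has $\iota_U=0$, so $\Delta\ge\epsilon$. ∎

*Proof of Lem. 2.* Put $S=f(X)$ and $W=S+E$. These carry the same information as $X$ and $Y$, respectively.

Let $U$ be computed from $Y$ and independent of $X$. For a measurable set $A$, consider the bounded function $h(w)=\mathbb P[U\in A|W=w]-\mathbb P[U\in A]$. It satisfies $\mathbb E\,h(s+E)=0$ for almost every $s$, and by continuity for every $s$. By Wiener's theorem, $h=0$ almost everywhere.

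Now let $U$ be computed from $X$ and independent of $Y$. Then $E$ is independent of $(X,U)$, so for every $\xi$,
$$\mathbb E\big[(1_{U\in A}-\mathbb P[U\in A])e^{i\xi\cdot S}\big]\cdot\mathbb E\,e^{i\xi\cdot E}=0 .$$
The first factor must vanish identically.

In both cases, $U$ is independent of $(X,Y)$, and its error is the regression error. ∎

*Proof of Lem. 3.* Write $X=\rho Y+\tau Z$, where $\tau^2=1-\rho^2$ and $Z$ is standard normal and independent of $(Y,U)$. Since $\log k=(X^2-Z^2)/2-\log\tau$,
$$\varphi_*=\rho\tau YZ-\tfrac{\rho^2}2(Z^2-1),\qquad V=\rho^2\tau^2+\rho^4/2 .$$

Let $W:=\hat Y_U-\rho X$. Then $\mathbb E[XW]=0$ and $\mathbb E[YW]=\mathbb EW^2=\tau^2-\operatorname{err}(U)$. Differentiating Eq. 4 gives $\partial_x\iota_U=\rho W/\tau^2$.

Both $\iota_U$ and this derivative are square integrable, so we may integrate by parts in $Z$:
$$\mathbb E[\varphi_*\iota_U]=\mathbb E\Big[\Big(\rho\tau^2Y-\tfrac{\rho^2}2(X-\rho Y)\Big)\partial_x\iota_U\Big]=\frac{V}{\tau^2}\,\mathbb EW^2 .$$
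If $U$ is independent of $X$, the left side is zero. Hence $\Delta=\tau^2$, and the identity follows. ∎

The next lemma is the main step. It assigns a single-pair residual to each level of the information density, and bounds the probability of the levels at which this residual is useful.

**Lemma 5 (Reduction to a single pair).** *Let $a_n\to\infty$ and $a_n/\sqrt n\to\kappa\in\{0,1\}$, and let $R_n$ be residuals. From any subsequence one can extract a further one, a random variable $T\in[0,\infty]$ and a measurable family of single-pair residuals $U^t$, such that*
$$\iota_{R_n}/a_n\Rightarrow T,\qquad\operatorname{err}(R_n)\to\int_{[0,\infty]}\operatorname{err}(U^t)\,\mathbb P[T\in dt].$$
*In addition, for every $\varphi\in\mathcal H$, the following holds between measures on $\mathbb R$:*
$$\mathbb E[\varphi\,\iota_{U^t}]\;dF_T(t)\ \le\ \kappa\,\|\varphi\|_2\;\mathcal I(F_T(t))\,dt .\tag{7}$$

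*Proof.* **Leaving one coordinate out.** Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U_n:=(J,\mathbf X_{-J},R_n)$. Given $(J,\mathbf Y,\mathbf X_{-J},R_n)$, the law of $X_J$ is $k(x,Y_J)\,\mathbb P_X(dx)$. Thus $U_n$ is a residual of the single pair $(X_J,Y_J)$, and $\operatorname{err}(U_n)=\operatorname{err}(R_n)$.

Let $\Lambda^{(i)}:=\int\Lambda_{R_n}\,\mathbb P_X(dx_i)$, which is the likelihood ratio of $(\mathbf X_{-i},R_n)$. Then $\Lambda_{U_n}=\Lambda_{R_n}/\Lambda^{(J)}$. The variable $T_n:=a_n^{-1}\log\Lambda^{(J)}(\mathbf X_{-J},R_n)$ is a function of $U_n$, and
$$\iota_{R_n}/a_n=T_n+\iota_{U_n}/a_n .\tag{8}$$
By Eq. 6, the last term tends to zero in probability. Let $(U,T)$ be the limit given by Lem. 4. Then $\iota_{R_n}/a_n\Rightarrow T$, and $T\ge0$ by Eq. 5.

**The level is independent of the pair.** Let $h$ be bounded and continuous, and let $\chi$ be continuous on $[-\infty,\infty]$. By Eq. 8 and the law of large numbers,
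$$\mathbb E[h(X_J,Y_J)\chi(T_n)]=\mathbb E\Big[\frac1n\sum_ih(X_i,Y_i)\,\chi(\iota_{R_n}/a_n)\Big]+o(1)\to\mathbb Eh\cdot\mathbb E\chi(T).$$
Hence $T$ is independent of $(X,Y)$.

Define $U^t$ by conditioning $(X,Y,U)$ on $T=t$. For almost every $t$ under the law of $T$, this preserves the law of $(X,Y)$. Since $T$ is a function of $U$, it also preserves the conditional law of $(X,Y)$ given $U$. Therefore, $U^t$ is a residual with the same functions $\iota$ and $\hat Y$ as $U$. This gives the limit of the errors.

**The identity.** Let $\theta\ge0$ be continuous with compact support in $\mathbb R$. Put $\Theta(t):=\int_{-\infty}^t\theta$ and $\Xi_n:=n^{-1/2}\sum_i\varphi(X_i,Y_i)$. Since $\mathbb E[\varphi(X_J,Y_J)\mid Y_J,U_n]=0$, Eq. 8 yields
$$\frac{a_n}{\sqrt n}\,\mathbb E\Big[\Xi_n\Theta\Big(\frac{\iota_{R_n}}{a_n}\Big)\Big]=a_n\,\mathbb E\Big[\varphi(X_J,Y_J)\Big(\Theta\Big(T_n+\frac{\iota_{U_n}}{a_n}\Big)-\Theta(T_n)\Big)\Big].\tag{9}$$

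By the uniform continuity of $\theta$, the right side equals $\mathbb E[\varphi\,\iota_{U_n}(\theta(T_n)+\xi_n)]$, where $\xi_n$ is uniformly bounded and tends to zero in probability. The law of $\varphi(X_J,Y_J)$ is fixed, so $\|\varphi\,\xi_n\|_2\to0$. By Eq. 6 and Lem. 4, the right side converges to
$$\mathbb E[\theta(T)\varphi\,\iota_U]=\int\theta(t)\,\mathbb E[\varphi\,\iota_{U^t}]\,dF_T(t).$$

The expectation on the left side of Eq. 9 is $\int\theta(t)\,\mathbb E[\Xi_n;\iota_{R_n}>a_nt]\,dt$. Let $\sigma=\|\varphi\|_2$. For every $z\in\mathbb R$,
$$\mathbb E[\Xi_n;\iota_{R_n}>a_nt]\le\mathbb E(\Xi_n-\sigma z)_++\sigma z\,\mathbb P[\iota_{R_n}>a_nt].$$
At continuity points $t$ of $F_T$, the central limit theorem and $\mathbb E\,\Xi_n^2=\sigma^2$ show that this bound converges to
$$\sigma\big[\Phi'(z)+z(\Phi(z)-F_T(t))\big].$$
Letting $z\to\Phi^{-1}(F_T(t))$ gives $\sigma\,\mathcal I(F_T(t))$, also when $F_T(t)\in\{0,1\}$.

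Since $|\mathbb E[\Xi_n;\iota_{R_n}>a_nt]|\le\sigma$, Fatou's lemma bounds the upper limit of the left side of Eq. 9 by $\kappa\sigma\int\theta\,\mathcal I(F_T)\,dt$. As $\theta$ is arbitrary, Eq. 7 follows. ∎

We now turn Eq. 7 into a lower bound on the mean of $T$.

**Lemma 6.** *Let $T\in[0,\infty)$ be a random variable, let $\gamma:\mathbb R\to[0,1]$ be measurable, and let $\sigma>0$. Suppose that $\sigma\gamma\,dF_T\le\mathcal I(F_T)\,dt$. Then $\mathbb ET\ge\sigma\,\omega(z)$, where $z\in[-\infty,\infty]$ solves $\Phi(z)=\mathbb E\gamma(T)$.*

*Proof.* The function $h(v):=(1-v)/\mathcal I(v)$ is decreasing on $(0,1)$, since $h(\Phi(s))=\int_0^\infty e^{-st-t^2/2}dt$. By assumption, the measure $\gamma\,dF_T$ has no atoms and vanishes on the set where $F_T\in\{0,1\}$.

Write $T=F_T^{-1}(W)$, with $W$ uniform on $(0,1)$. Outside the atoms of $T$, we have $F_T(T)=W$. Therefore,
$$\mathbb ET=\int_0^\infty(1-F_T)\,dt\ \ge\ \sigma\int h(F_T)\,\gamma\,dF_T=\sigma\int_0^1h(v)\,\gamma(F_T^{-1}(v))\,dv .$$
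The function $\gamma\circ F_T^{-1}$ takes values in $[0,1]$ and has integral $\Phi(z)$. Since $h$ is decreasing, the last integral is at least
$$\int_{\Phi(-z)}^1h(v)\,dv=\int_{-z}^\infty(1-\Phi(s))\,ds=\omega(z).\qquad∎$$

The next two lemmas supply the matching constructions.

**Lemma 7 (Decoys).** *Let $U$ be a single-pair residual that is independent of $X$, and let $d=\operatorname{err}(U)$.*

*(a) For every $s\in[0,1]$, there are residuals with $\Lambda_{R_n}\ge s$ and $\operatorname{err}(R_n)\le sd+o(1)$.*

*(b) For every $z\in\mathbb R$, there are residuals with $I(\mathbf X;R_n)\le(\sqrt V\omega(z)+o(1))\sqrt n$ and $\operatorname{err}(R_n)\le d\,\Phi(-z)+o(1)$.*

*Proof.* Apply $U$ independently to each coordinate to obtain $\mathbf U$, and let $\mu_{\mathbf U}$ be the law of $\mathbf Y$ given $\mathbf U$. Since $\mathbf U$ is independent of $\mathbf X$, Eq. 4 shows that $k_n(\mathbf X,\cdot)\,\mu_{\mathbf U}$ is the law of $\mathbf Y$ given $(\mathbf X,\mathbf U)$.

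Let $\mathbf Y^0:=\mathbb E[\mathbf Y|\mathbf X,\mathbf U]$. Then $\frac1n\|\mathbf Y-\mathbf Y^0\|^2\to d$ in $L^1$, and
$$\mathbb E\int\|\mathbf y-\mathbf Y\|^2\,k_n(\mathbf X,\mathbf y)\,\mu_{\mathbf U}(d\mathbf y)=2nd .\tag{10}$$

(a) Let $\mathbf Y'$ equal $\mathbf Y$ with probability $1-s$, and otherwise let it be a fresh draw from $\mu_{\mathbf U}$. For $R_n=(\mathbf U,\mathbf Y')$, we have $\Lambda_{R_n}=s+(1-s)k_n(\mathbf x,\mathbf y')\ge s$.

The decoder outputs $\mathbf Y'$ if $k_n(\mathbf X,\mathbf Y')\ge n$, and outputs $\mathbf Y^0$ otherwise. Since $\mathbb E\log k>0$, the true vector passes this test with probability tending to one. The event of outputting $\mathbf Y^0$ therefore contributes at most $sd+o(1)$ to the error. By Eq. 10 and $1_{k_n\ge n}\le k_n/n$, accepted fresh draws contribute at most $2d/n$.

(b) Let $m(y):=\mathbb E[\log k|Y=y]\ge0$ and $\bar m:=\mathbb E\,m(Y)>0$. Define
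$$w(\mathbf y):=\exp\Big(z\sqrt{nV}-\min\Big\{\sum_im(y_i),\,2n\bar m\Big\}\Big).$$
Given $(\mathbf X,\mathbf Y,\mathbf U)$, let $\Pi$ be a Poisson process with the finite intensity $\mu_{\mathbf U}(d\mathbf y)/w(\mathbf y)$. The residual is $R_n:=(\mathbf U,\Pi+\delta_{\mathbf Y})$, whose second entry is an unordered list.

By Mecke's formula, the law of $(\mathbf X,R_n)$ has the density $\sum_{\mathbf y\in\text{list}}w(\mathbf y)k_n(\mathbf x,\mathbf y)$ with respect to $\mathbb P_{\mathbf X}\times\mathbb P_{\mathbf U,\Pi}$. The mutual information is at most the relative entropy to this product measure.

Put $A_n:=\log\big(w(\mathbf Y)k_n(\mathbf X,\mathbf Y)\big)$. The sum over $\Pi$ has conditional mean one, so Jensen's inequality gives
$$I(\mathbf X;R_n)\le\mathbb E\log\Big(e^{A_n}+\sum_{\mathbf y\in\Pi}w(\mathbf y)k_n(\mathbf X,\mathbf y)\Big)\le\mathbb E\log(e^{A_n}+1).\tag{11}$$
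By the definition of $w$,
$$A_n=z\sqrt{nV}+\sum_i\varphi_*(X_i,Y_i)+\Big(\sum_im(Y_i)-2n\bar m\Big)_+ .$$
Since $(t-a)_+\le t^2/(4a)$ for $a>0$, the last term has mean at most $\operatorname{Var}m(Y)/(4\bar m)$. Hence $A_n/\sqrt n\Rightarrow\sqrt V(N+z)$ and $\mathbb E(A_n)_+/\sqrt n\to\sqrt V\omega(z)$. Together with Eq. 11, this proves the information bound.

The decoder outputs a point of the list with $wk_n\ge n$ if there is one, and outputs $\mathbf Y^0$ otherwise. The second case requires $A_n<\log n$, so it contributes at most $d\,\Phi(-z)+o(1)$. By Eq. 10 and $1_{wk_n\ge n}/w\le k_n/n$, the points of $\Pi$ contribute at most $2d/n$. ∎

**Lemma 8 (Removing the randomness).** *Fix $n$, a residual $R$ and $\epsilon>0$. There is a finite-valued measurable function of $\mathbf Y$ whose error, independence loss, total variation and mutual information exceed those of $R$ by at most $\epsilon$.*

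*Proof.* Replacing $R$ by its cell in a finite partition does not increase the three dependence measures, by Jensen's inequality. Along a generating sequence of partitions, the error converges by martingale convergence. We may thus assume that $R$ takes finitely many values, each with positive probability.

Generate $R$ by comparing an independent uniform variable with the cumulative sums of $\mathbb P[R=r|\mathbf Y]$. Define $R_j$ by replacing this variable with $W_j$, the fractional part of $j$ times the first real coordinate of $\mathbf Y$.

For integrable $h\ge0$ and measurable $b$ with values in $[0,1]$, we have
$$\mathbb E[h(\mathbf Y);W_j<b(\mathbf Y)]\to\mathbb E[h(\mathbf Y)b(\mathbf Y)].$$
For constant $b$, this is the Riemann–Lebesgue lemma for periodic functions, since $\mathbf Y$ has a density. It extends to simple $b$ by linearity, and to all $b$ by approximation from above and below. Consequently, $\mathbb E[h;R_j=r]\to\mathbb E[h;R=r]$.

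Taking $h=1$ and $h=k_n(\mathbf x,\cdot)$ shows that $\Lambda_{R_j}\to\Lambda_R$ almost everywhere. Since $\Lambda_{R_j}(\mathbf x,r)\le1/\mathbb P[R_j=r]$, the total variation and the mutual information converge. For the independence loss, Jensen's inequality gives
$$\mathbb P[R_j=r]\,\Psi(\Lambda_{R_j}(\mathbf x,r))\le\mathbb E\,\Psi(k_n(\mathbf x,\mathbf Y)).$$
The right side is integrable in $\mathbf x$, by regularity and $\Psi(t)\le2\log2+2|\log t|$. Dominated convergence applies.

Finally, let $G$ be a bounded, nearly optimal decoder for $R$. Taking $h=\mathbb E[\|\mathbf Y-G(\mathbf X,r)\|^2\mid\mathbf Y]$ shows that its error with $R_j$ converges to its error with $R$. ∎

*Proof of Thm. 1.* It suffices to prove Eq. 2 along the subsequences of Lem. 5, with $\kappa=0$. Apply Eq. 7 to a countable dense subset of $\mathcal H$, and use Eq. 6. For $dF_T$-almost every finite $t$, we obtain $\mathbb E[\varphi\,\iota_{U^t}]\le0$ for all $\varphi\in\mathcal H$. By Lem. 1(a), $U^t$ is independent of $X$, so $\operatorname{err}(U^t)\ge\Delta$. Therefore,
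$$\lim\operatorname{err}(R_n)\ge\Delta\,\mathbb P[T\le1]\ge\Delta\limsup\mathbb P[\iota_{R_n}\le a_n].$$

If $\operatorname{TV}(R_n)\le\delta$, Eq. 5 gives $\mathbb P[\iota_{R_n}>a_n]\le\delta+e^{-a_n}$, which proves the lower bound $(1-\delta)\Delta$. For the upper bound, use Lem. 7(a) with $s=1-\delta$ and $d\downarrow\Delta$. These residuals satisfy $\operatorname{TV}(R_n)=\mathbb E_{\mathbb Q}(1-\Lambda_{R_n})_+\le\delta$. ∎

*Proof of Thm. 2.* The residuals of Lem. 7(a) have $\mathcal L_{\rm indep}\le\Psi(s)$. Together with Lem. 8, this shows that the infimum of Eq. 1, over either class, is at most $\min_s(\Delta s+\lambda\Psi(s))+o(1)$.

Let $B_n:=\{\log\Lambda_{R_n}\le n^{1/4}\}$. Pass to any subsequence along which $\operatorname{err}(R_n)\to e_\infty$ and $\mathbb P[B_n]\to s_\infty$. By Thm. 1, $e_\infty\ge\Delta s_\infty$. By Eq. 5, $\mathbb Q[B_n]\to1$. Since $\Psi$ is positive and convex,
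$$\mathcal L_{\rm indep}(R_n)\ge\mathbb Q[B_n]\,\Psi\big(\mathbb P[B_n]/\mathbb Q[B_n]\big)\to\Psi(s_\infty).$$
It follows that
$$\Delta s_\infty+\lambda\Psi(s_\infty)\le e_\infty+\lambda\Psi(s_\infty)\le\min_s\big(\Delta s+\lambda\Psi(s)\big).$$
Hence $s_\infty=s(\Delta)$ and $e_\infty=S_\lambda(\Delta)$.

Eq. 3 follows from $\Psi'(s)=\log(1+1/s)-1/s$. In that range, $s(d)$ is strictly decreasing in $d$, and $s\log(1+1/s)$ is strictly increasing in $s$. The two formulas for $S_\lambda$ agree at $d=\lambda(1-\log2)$, so $S_\lambda$ is strictly increasing. ∎

*Proof of Thm. 3.* The upper bound in (b) follows from Lem. 7(b), by letting $z\uparrow z_c$ and $d\downarrow\Delta$.

For the lower bounds, take residuals with $I(\mathbf X;R_n)\le c\sqrt n$ whose errors tend, along a subsequence, to $e_\infty:=\liminf_nL_n(c\sqrt n)$. Apply Lem. 5 with $a_n=\sqrt n$. By Eq. 5 and Fatou's lemma, $\mathbb ET\le c$, so $T$ is finite. With $\varphi=\varphi_*$, Eq. 7 reads
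$$\mathbb E[\varphi_*\iota_{U^t}]\,dF_T(t)\le\sqrt V\,\mathcal I(F_T(t))\,dt .\tag{12}$$

(c) Let $\gamma(t):=1-\operatorname{err}(U^t)/\Delta$. It lies in $[0,1]$, because $\Delta$ is the regression error here. By Lem. 3 and Eq. 12, Lem. 6 applies with $\sigma=\sqrt V$. Thus $c\ge\sqrt V\omega(z)$, where $\Phi(z)=1-e_\infty/\Delta$. This means that $z\le z_c$, and so $e_\infty\ge\Delta\,\Phi(-z_c)$.

(b) Fix $\eta\in(0,1)$ and take $\epsilon$ from Lem. 1(b). Let $\gamma(t)$ be the indicator of $\operatorname{err}(U^t)\le\epsilon$. Restricting Eq. 12 to this set shows that Lem. 6 applies with $\sigma=(1-\eta)\sqrt V$. Since $\omega(z)\ge z$, we get $\mathbb E\gamma(T)\le\Phi(c/\sigma)$. Therefore,
$$e_\infty\ge\epsilon\,\big(1-\mathbb E\gamma(T)\big)\ge\epsilon\,\Phi\Big(-\frac{c}{(1-\eta)\sqrt V}\Big)>0 .\tag{13}$$
As $c\to\infty$, we have $z_c=c/\sqrt V+O(1)$. Also, $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$. Since $\epsilon$ does not depend on $c$ and $\eta$ is arbitrary, the two bounds have the same exponent.

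(a) Coordinatewise independent residuals give $L_n\le\Delta$. If $\ell_n=o(\sqrt n)$, choose $a_n=o(\sqrt n)$ with $(\ell_n+1)/a_n\to0$. By Eq. 5 and Markov's inequality, any admissible residuals satisfy $\mathbb P[\iota_{R_n}>a_n]\to0$. Thm. 1 then gives $L_n(\ell_n)\to\Delta$.

If $\ell_n\ge c\sqrt n$ along a subsequence, then the upper limit along it is at most $\Delta\,\Phi(-z_c)<\Delta$. Letting $c\to\infty$ also shows that $\ell_n/\sqrt n\to\infty$ implies $L_n(\ell_n)\to0$. Conversely, if $\ell_n\le c\sqrt n$ along a subsequence, Eq. 13 keeps the error away from zero along it. ∎

**Remark.** The positivity of $k$ cannot be dropped. Let $Y$ be uniform on $[0,1)$ and $X=Y+E \bmod 1$, where $E$ is independent of $Y$ and uniform on $[0,\alpha]$, for an irrational $\alpha\in(0,1)$. No Fourier coefficient of $E$ vanishes, so the argument of Lem. 2 shows that $\Delta$ is the regression error, which is positive.

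Now use the list of Lem. 7(b), with a constant $U$ and $w=\alpha^n/\epsilon$. Eq. 11 bounds the information by $\log(1+1/\epsilon)$. The expected number of decoys that are compatible with $\mathbf X$ is $\epsilon$, so the error is at most $\epsilon$ for every $n$.

### A.3. An Extension of Thm. 1

For additive Gaussian noise, the causal direction can be treated without independent coordinates. In this section, $X$ and $Y$ denote the full vectors, and regularity is not assumed.

**Theorem 4.** *Let $Y=f(X)+E\in\mathbb R^n$, where $E\sim\mathcal N(0,I_n)$ is independent of $X$. Suppose that $S=f(X)$ has a positive $C^1$ density $q$, with $\mathcal J:=\mathbb E\|\nabla\log q(S)\|^2<\infty$. Then, for every residual and every $M>0$,*
$$\operatorname{err}(R)\ \ge\ \mathbb P[|\iota_R|<M]-\frac{(M+1)\sqrt{2n+\mathcal J}}{n}.$$

When $\mathcal J=O(n)$, this gives Eq. 2 with $\Delta$ replaced by the regression error, which is $1$.

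*Proof.* As in Eq. 4, the likelihood ratio depends on $x$ only through $s=f(x)$, and equals $\int p_E(y-s)\,\mu_r(dy)/p_Y(y)$. Up to a Gaussian factor, this is a Laplace transform in $s$. For almost every $r$ it is finite almost everywhere, so it is finite and smooth everywhere. Differentiating gives $\nabla_s\iota_R=\hat E$, where $\hat E:=\mathbb E[E|X,R]$.

Let $\Theta$ be a $C^1$ function with $|\Theta|\le M$ and $0\le\Theta'\le1$. Put
$$W:=\|E\|^2-n+E\cdot\nabla\log q(S).$$
Since $E$ is symmetric and independent of $S$, we have $\mathbb EW^2=2n+\mathcal J$.

Given $(Y,R)=(y,r)$, the density of $S$ is proportional to $q(s)p_E(y-s)$. The vector field
$$s\mapsto\Theta(\iota_R)\,(y-s)\,q(s)p_E(y-s)$$
has the divergence $\big(\Theta'(\iota_R)\,\hat E\cdot E+\Theta(\iota_R)W\big)\,q\,p_E$. For almost every $(y,r)$, the field and its divergence are integrable, so the divergence integrates to zero. Averaging over $(y,r)$ gives
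$$\mathbb E[\Theta'(\iota_R)\|\hat E\|^2]=-\mathbb E[\Theta(\iota_R)W]\le M\sqrt{2n+\mathcal J}.$$
Since $\operatorname{Var}\|E\|^2=2n$, it follows that
$$n\operatorname{err}(R)\ge\mathbb E\big[\Theta'(\iota_R)(\|E\|^2-\|\hat E\|^2)\big]\ge n\,\mathbb E\,\Theta'(\iota_R)-\sqrt{2n}-M\sqrt{2n+\mathcal J}.$$
Letting $\Theta'$ increase to the indicator of $(-M,M)$, with $\Theta(0)=0$, completes the proof. ∎
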